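# Which sets are natural sums of monotone operators?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot defined natural and fuzzy versions of the sum of two maximal monotone operators, and of the composition of such an operator with a linear map. We study which sets these operations produce. Over a Euclidean space, any two closed sets $F\subset S$ are the fuzzy and the natural composition of a single maximal monotone operator. The ordinary composition can be made nonempty exactly when $F$ and $S$ have a common centre, in a sense we define. We also list all natural and fuzzy sums in Euclidean spaces. In a separable infinite dimensional Hilbert space, every closed set is a fuzzy sum. For semialgebraic maximal monotone operators, the fuzzy composition is always monotone, whereas the natural composition can be any closed semialgebraic set.

Key words: fuzzy sum, monotone operator, natural composition, natural sum, semialgebraic set.

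Mathematics Subject Classification: 47H05, 49J53

## 1 Introduction

Without a qualification condition, sums and linear compositions of maximal monotone operators may lose maximality, and several substitutes have been proposed. The variational sum [2] and composition [9] are limits of Yosida approximations. García and Lassonde [5] showed that they are representable, hence monotone. The extended operations studied in [6] are built from enlargements. For piecewise polyhedral operators no substitute is needed, since a nonempty sum or composition is maximal [7].

The natural and fuzzy operations of Penot [10] come from subdifferential calculus. He identified the natural composition for subdifferentials, and also when the natural closure of the ordinary composition is maximal monotone. In general, he placed it between that closure and the monotone polar of the ordinary composition. Its monotonicity was left to be examined case by case.

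We ask the inverse question: which sets are obtained when the data range over all maximal monotone operators? We know of no earlier treatment of it.

In section 2 we find two constraints. The sets are closed, and each point of the ordinary composition is a *centre* of the fuzzy composition, and of the natural one in finite dimensions. In section 4 we prove that over a Euclidean space there is no other constraint. The two compositions can even be prescribed simultaneously, subject to their obvious inclusion. In separable Hilbert spaces we characterize the fuzzy compositions and the bounded natural compositions.

Sums are treated in section 5. In a Euclidean space one more constraint appears: a natural or fuzzy sum which is not maximal monotone lies over a hyperplane and is invariant along its normal. For fuzzy sums this constraint disappears in a separable infinite dimensional Hilbert space, if disjoint domains are allowed. We do not classify natural sums, or unbounded natural compositions, in infinite dimensions.

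An upper limit of maximal monotone operators need not be monotone, as an example in [5, section 3] shows. Our method is to place a whole sequence of operators inside one monotone operator, at widely separated distances from a subspace. The main task is to join them without creating unwanted limit points.

This mechanism is oscillatory, so one may expect tame data to behave better. Section 6 shows that they do for the fuzzy composition, but not for the natural one. In section 7 we show that Penot's polar bound is attained and that the inclusion stated in [10, Proposition 32] fails.

## 2 Constraints on natural and fuzzy compositions

Operators are identified with their graphs. For $z=(x,x^*)$ we put $c(z):=\langle x^*,x\rangle$. For an operator $M$ and $\varepsilon\ge0$ we put
$$M^\varepsilon:=\{z: c(z-w)\ge-\varepsilon\ \text{ for all } w\in M\}.$$
Thus $M^0$ is the monotone polar. The natural topology $\nu$ on $X\times X^*$ is the coarsest topology which is finer than weak $\times$ weak$^*$ and makes $c$ continuous. The word "closed" alone refers to the norm.

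In this section $X$ is a Banach space, $Y$ is a reflexive Banach space, $A:X\to Y$ is linear and continuous, and $M\subset Y\times Y^*$ is maximal monotone.

**Definition 1** ([10]) *The natural composition $(A^TMA)_{nat}$ is the set of $z$ for which there are nets $x_i\in X$, $(y_i,y_i^*)\in M$ with*
$$(x_i,A^Ty_i^*)\to z\ \text{ for }\nu,\qquad \|y_i-Ax_i\|\to0,\qquad \langle y_i^*,y_i-Ax_i\rangle\to0 .$$
*The fuzzy composition $(A^TMA)_{fuz}$ is obtained by requiring sequences, norm convergence to $z$, and in addition $\|y_n^*\|\,\|y_n-Ax_n\|\to0$.*

The sums $(M+N)_{nat}$ and $(M+N)_{fuz}$ are the corresponding compositions of $M\times N$ with the diagonal map. This agrees with [10, Definitions 21, 22], because $\|u_n^*\|-\|v_n^*\|$ is bounded when $u_n^*+v_n^*$ converges. By [10, Proposition 10, Corollary 12],
$$A^TMA\subset(A^TMA)_{fuz}\subset(A^TMA)_{nat}\subset(A^TMA)^0.\tag{1}$$

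**Lemma 2** *The natural composition is $\nu$-closed and the fuzzy composition is closed.*

Proof. A point $z$ is in the natural composition iff $(z,0,0)$ is in the closure of the set of triples $((x,A^Ty^*),\|y-Ax\|,\langle y^*,y-Ax\rangle)$, where $x\in X$ and $(y,y^*)\in M$. For the fuzzy composition, use the norm topology and the last entry $\|y^*\|\|y-Ax\|$. □

Consider a sequence $(x_n,y_n,y_n^*)$ with $(x_n,A^Ty_n^*)\to z$ and $\eta_n:=y_n-Ax_n\to0$ in norm. We call it a *natural approach* to $z$ if $\langle y_n^*,\eta_n\rangle\to0$, and a *fuzzy approach* if $\|y_n^*\|\|\eta_n\|\to0$. Approaches with $(y_n,y_n^*)\in M$ describe the fuzzy composition, and also the natural one when $\dim X<\infty$. They need only lie in $M$ approximately.

**Lemma 3** *If $z$ has a natural (resp. fuzzy) approach with $(y_n,y_n^*)\in M^{\varepsilon_n}$ and $\varepsilon_n\to0$, then it has one with $(y_n,y_n^*)\in M$.*

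Proof. We use the Brøndsted–Rockafellar property of enlargements ([4]; see also [13, section 10]). For any equivalent norm $\|\cdot\|_n$ on $Y$, it provides $(v_n,v_n^*)$ such that
$$(y_n+v_n,y_n^*+v_n^*)\in M,\qquad \|v_n\|_n\le\sqrt{\varepsilon_n},\qquad |\langle v_n^*,\cdot\rangle|\le\sqrt{\varepsilon_n}\,\|\cdot\|_n .$$

In the natural case take $\|v\|_n:=\|v\|+|\langle y_n^*,v\rangle|$. Since $\|Aw\|_n\le(\|A\|+\|A^Ty_n^*\|)\|w\|$, we have $A^Tv_n^*\to0$. Also $\|\eta_n+v_n\|_n\to0$, whence $\langle y_n^*+v_n^*,\eta_n+v_n\rangle\to0$. So $(x_n,y_n+v_n,y_n^*+v_n^*)$ is a natural approach.

In the fuzzy case put $\kappa_n:=1+\|y_n^*\|$ and take
$$\|v\|_n:=\inf_{w\in X}\big(\|w\|+\kappa_n\|v-Aw\|\big).$$
Then $\|A^Tv_n^*\|\le\sqrt{\varepsilon_n}$ and $\|v_n^*\|\le\kappa_n\sqrt{\varepsilon_n}$. Choose $w_n$ with $\|w_n\|+\kappa_n\|v_n-Aw_n\|\to0$. Then $(x_n+w_n,y_n+v_n,y_n^*+v_n^*)$ is a fuzzy approach. □

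**Definition 4** *The origin is a centre of $S\subset X\times X^*$ if $0\in S$, $c\ge0$ on $S$, and $S$ contains every norm limit of a sequence $(\theta_nz_n)$ with*
$$z_n\in S,\qquad\theta_n\in[0,1],\qquad\theta_nc(z_n)\to0 .$$
*A point $z_0$ is a centre of $S$ if the origin is a centre of $S-z_0$.*

For compact $S$ and $z_0\in S$, this means that $c(z-z_0)\ge0$ for all $z\in S$, and that $S$ contains the segment joining $z_0$ to $z$ whenever equality holds.

**Proposition 5** *Every point of $A^TMA$ is a centre of $(A^TMA)_{fuz}$. If $\dim X<\infty$, it is also a centre of $(A^TMA)_{nat}$.*

Proof. Let $S$ be the composition considered. Translating $M$ by $(Ax_0,y_0^*)$ translates $S$ by $(x_0,A^Ty_0^*)$. So we may assume that the point is $0$ and that $0\in M$. Along an approach to $z$ we have $c(y_n,y_n^*)\to c(z)$. Hence $c\ge0$ on $S$.

Let $\theta_nz_n\to z$ be as in Definition 4. From an approach to $z_n$, pick one term $(x_n,y_n,y_n^*)$ with $m_n:=(y_n,y_n^*)\in M$ for which all the errors, including $|c(m_n)-c(z_n)|$, are at most $1/n$. Then $\theta_n(x_n,y_n,y_n^*)$ is an approach to $z$ of the same kind. For $w\in M$,
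$$c(\theta_nm_n-w)=\theta_nc(m_n-w)+(1-\theta_n)c(w)-\theta_n(1-\theta_n)c(m_n)\ge-\theta_nc(m_n).$$
The last quantity tends to $0$, so Lemma 3 gives $z\in S$. □

## 3 Operators attached to a convex cone

Now let $H$ be a Hilbert space and $E$ a Euclidean space, both identified with their duals. Put $Y:=H\times E$ and $Ax:=(x,0)$. We write $(z;\eta,G)$ for the point $((x,\eta),(x^*,G))$ of $Y\times Y$, where $z=(x,x^*)$.

In this notation, $z\in(A^TMA)_{fuz}$ iff there are $(z_n;\eta_n,G_n)\in M$ with $z_n\to z$, $\eta_n\to0$ and $|\eta_n||G_n|\to0$. If $\dim H<\infty$, the natural composition is described in the same way with $\langle\eta_n,G_n\rangle\to0$.

We use Minty's coordinates [8]:
$$[p,q]:=(p+q,p-q),\qquad c([p,q])=|p|^2-|q|^2 .$$
In these coordinates, monotone sets are the graphs of nonexpansive maps, and the maximal ones correspond to everywhere defined maps.

Let $K\subset E$ be an open convex cone, let $e\in K$, and let $\gamma:K\to E$ satisfy
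$$\gamma(\lambda\eta)=\lambda^{-1}\gamma(\eta),\qquad\langle\eta,\gamma(\eta)\rangle=1,\qquad\langle\eta',\gamma(\eta)\rangle\ge0\qquad(\eta,\eta'\in K,\ \lambda>0).$$
In both our applications, $-\gamma$ is a multiple of the gradient of the usual logarithmic barrier of $K$. Given $f:H\times K\to H$ and $D:H\times K\to\mathbb R_+$, put
$$M_0:=\{([p,f(p,\eta)];\,\eta,\,-D(p,\eta)\gamma(\eta)):\ p\in H,\ \eta\in K\}.\tag{2}$$

**Lemma 6** *If $M_0$ is monotone, it has a maximal monotone extension $M$ with domain in $H\times\operatorname{cl}K$. If moreover $\dim H<\infty$ and $M_0$, $K$ are semialgebraic, $M$ can be taken semialgebraic.*

Proof. Take any maximal monotone extension and add the normal cone operator of $H\times\operatorname{cl}K$. The sum contains $M_0$. It is maximal by Rockafellar's theorem [11], since one domain meets the interior of the other.

By [1, Theorem A], a semialgebraic nonexpansive map has an everywhere defined semialgebraic nonexpansive extension. In Minty's coordinates this makes the first extension semialgebraic. □

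**Lemma 7** *Let $M$ be as in Lemma 6. Consider the limits of convergent sequences $[p_n,f(p_n,\eta_n)]$ such that $\eta_n\in K$, $\eta_n\to0$ and $D(p_n,\eta_n)\to0$.*

*(a) If $\dim H<\infty$, these limits form $(A^TMA)_{nat}$.*

*(b) The limits obtained with $\eta_n\in\mathbb R_+e$ form $(A^TMA)_{fuz}$.*

Proof. On $M_0$ we have $\langle\eta,G\rangle=-D$. If $\eta\in\mathbb R_+e$, we also have $|\eta||G|=D|e||\gamma(e)|$. So these limits belong to the respective compositions.

For the converse, test a point $([p,q];\eta,G)\in M^\varepsilon$ against the point of $M_0$ with parameters $(p,\eta')$. This gives
$$|q-f(p,\eta')|^2+D(p,\eta')\big(1-\langle\eta,\gamma(\eta')\rangle\big)\le\varepsilon+\langle\eta-\eta',G\rangle.\tag{3}$$
Let $([p_n,q_n];\eta_n,G_n)\in M$, with $[p_n,q_n]\to z$ and $\eta_n\to0$. We use (3) with $\varepsilon=0$.

Suppose that $\langle\eta_n,G_n\rangle\to0$. Take $\eta_n':=2\eta_n+\lambda_ne\in K$, where $\lambda_n>0$ and $\lambda_n(1+|G_n|)\to0$. Then
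$$1=\langle\eta_n',\gamma(\eta_n')\rangle\ge2\langle\eta_n,\gamma(\eta_n')\rangle,$$
and the right side of (3) tends to $0$. Thus $q_n-f(p_n,\eta_n')\to0$ and $D(p_n,\eta'_n)\to0$.

Suppose that $|\eta_n||G_n|\to0$. Choose $\lambda_n>0$ with $\lambda_n(1+|G_n|)\to0$ and $|\eta_n|/\lambda_n\to0$. Then (3) gives the same conclusion for $\eta_n':=\lambda_ne$. □

## 4 Prescribed natural composition and fuzzy composition

Let $z_k=[p_k,q_k]$, $k\ge1$, be points of $H\times H$. We attach to each of them a nonexpansive map $\Phi_k=(f_k,r_k):H\to H\times\mathbb R_+$ with $\Phi_k(p_k)=(q_k,0)$. There are two versions of the construction, each with its weight $\mu$.

In the *free case* we put
$$\mu(p):=1,\qquad\Phi_k(p):=(q_k,\min(1,|p-p_k|)).$$
In the *centred case* we assume $c(z_k)\ge0$, put $\mu(p):=|p|$, and use the next lemma.

**Lemma 8** *If $c(z_k)\ge0$, there is a nonexpansive $\Phi_k=(f_k,r_k):H\to H\times\mathbb R_+$ with $\Phi_k(0)=0$ and $\Phi_k(p_k)=(q_k,0)$, such that for each $p\in H$ some $\theta\in[0,1]$ satisfies*
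$$|p-\theta p_k|^2+|f_k(p)-\theta q_k|^2\le r_k(p)^2$$
*and either $\theta=1$ or $\theta c(z_k)\le4|p|\,r_k(p)$.*

Proof. If $z_k=0$, take $\Phi_k(p):=(0,|p|)$. Otherwise put $\ell:=|p_k|>0$ and $a:=\ell-|q_k|\in[0,\ell]$. Write $q_k=|q_k|v$ with $|v|=1$, and $p=\tau p_k/\ell+w$ with $w\perp p_k$. Define
$$(\varphi,\psi)(\tau):=\begin{cases}(0,\ |\tau|)&\tau\le a/2,\\ (\tau-a/2,\ a/2)&a/2\le\tau\le\ell-a/2,\\ (|q_k|,\ |\tau-\ell|)&\tau\ge\ell-a/2.\end{cases}$$
This is a continuous path of unit speed. Hence $\Phi_k(p):=(\varphi(\tau)v,\sqrt{\psi(\tau)^2+|w|^2})$ is nonexpansive, and it has the required values.

On the first and last intervals take $\theta=0$ and $\theta=1$ respectively. On the middle one take $\theta=\tau/\ell$. There we have $p-\theta p_k=w$ and $|f_k(p)-\theta q_k|=a|\theta-1/2|\le\psi(\tau)$, while
$$\theta c(z_k)=\theta a(\ell+|q_k|)\le2a\tau\le4|p|\,r_k(p).\qquad\square$$

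Let $m\in\{1,2\}$, $K:=(0,\infty)^m$, $e:=(1,\dots,1)$ and $\gamma_j(\eta):=1/(m\eta_j)$. We use the coordinates $s_j:=\log\eta_j$ on $K$, so that the ray through $e$ becomes the diagonal of $\mathbb R^m$.

Choose pairwise disjoint closed balls $B_k\subset(-\infty,-k]^m$, with centres $\sigma_k$ and radii $R_k:=8k^2(2+|q_k|)$. Put
$$\chi_k(s):=\Big(1-\frac1k\Big)\Big(1-\frac{|s-\sigma_k|}{R_k}\Big)_+,\qquad\Phi_0(p):=(0,\mu(p)/2),$$
$$\Phi(p,s)=(f,r)(p,s):=\Phi_0(p)+\sum_k\chi_k(s)\big(\Phi_k(p)-\Phi_0(p)\big),\qquad D:=r^2/2 .$$
We also allow the empty family of points, for which $\Phi=\Phi_0$.

**Lemma 9** *With these data the set $M_0$ of (2) is monotone.*

Proof. Let $(p,\eta)$ run affinely over a segment of $H\times K$ as $t\in[0,1]$. All the functions involved are Lipschitz in $t$, and dots denote derivatives, which exist almost everywhere.

Locally $\Phi=\Phi_0$, or $\Phi=(1-\chi_k)\Phi_0+\chi_k\Phi_k$ for a single $k$. In the latter case put $\delta:=1/(2k)$. Then $\Phi$ is $(1-\delta)$-Lipschitz in $p$, $r\ge\delta\mu$, and $|\Phi_k-\Phi_0|\le(2+|q_k|)\mu$. Therefore
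$$|\dot\Phi|\le(1-\delta)|\dot p|+\frac{\mu|\dot s|}{8k^2}\le(1-\delta)|\dot p|+\delta\,\frac{r|\dot s|}2 .$$
By convexity of the square,
$$|\dot f|^2+\dot r^2\le|\dot p|^2+r^2|\dot s|^2/8 .$$
This also holds where $\Phi=\Phi_0$.

On the other hand $G_j=-r^2/(2m\eta_j)$, so
$$\langle\dot\eta,\dot G\rangle=\frac1{2m}\sum_j\big(r^2\dot s_j^2-2r\dot r\dot s_j\big)\ge\frac{r^2|\dot s|^2}{4m}-\dot r^2 .$$
Since $m\le2$, we get $|\dot p|^2-|\dot f|^2+\langle\dot\eta,\dot G\rangle\ge0$. We integrate, using that $\dot p$ and $\dot\eta$ are constant and that $|\int\dot f|^2\le\int|\dot f|^2$. The increments between the endpoints then satisfy $|\Delta p|^2-|\Delta f|^2+\langle\Delta\eta,\Delta G\rangle\ge0$. □

Let $M$ be an extension of $M_0$ given by Lemma 6.

**Lemma 10** *(a) Suppose that $[\tilde p_n,f(\tilde p_n,\tilde s_n)]\to z$ and $r(\tilde p_n,\tilde s_n)\to0$. In the centred case assume also that $z\ne0$. Then $\tilde s_n$ lies in some $B_{k(n)}$ for large $n$, and $k(n)\to\infty$. In the free case $z_{k(n)}\to z$. In the centred case, along a subsequence, $\theta_nz_{k(n)}\to z$ with $\theta_n\in[0,1]$ and either $\theta_n\equiv1$ or $\theta_nc(z_{k(n)})\to0$.*

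*(b) If $[p,q]\in A^TM^\varepsilon A$, then $|q|^2+\mu(p)^2/8\le\varepsilon$. The set $A^TMA$ is empty in the free case and is $\{0\}$ in the centred case.*

*(c) In the free case with $m=1$, one has $M=M_0$.*

Proof. (a) The numbers $\mu(\tilde p_n)$ have a positive limit; in the centred case this follows from $|f(p,s)|\le|p|$. Off the balls $r=\mu/2$, and on $B_k$ we have
$$r=(1-\chi_k)\mu/2+\chi_kr_k,\qquad f=\chi_kf_k .$$
Hence $\tilde s_n\in B_{k(n)}$ for large $n$, and $\chi_{k(n)}(\tilde s_n)\to1$, which forces $k(n)\to\infty$. Moreover $r_{k(n)}(\tilde p_n)\to0$ and $[\tilde p_n,f_{k(n)}(\tilde p_n)]\to z$. The claim now follows from the definition of $\Phi_k$ or from Lemma 8.

(b) There are arbitrarily small $\lambda>0$ for which $\lambda e$ corresponds to a point where all $\chi_k$ vanish. Use (3) with $\eta=0$ and $\eta'=\lambda e$, and let $\lambda\to0$. This gives the inequality. In the centred case $(0;\eta,0)\in M_0$ for all $\eta\in K$, so $(0;0,0)\in M$ because $M$ is closed.

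(c) By (b), a point $([p,q];\eta,G)$ of $M$ has $\eta>0$. Inequality (3) reads
$$|q-f(p,\eta')|^2\le(\eta-\eta')\big(G+D(p,\eta')/\eta'\big).$$
Taking $\eta'=\eta$ gives $q=f(p,\eta)$. Letting $\eta'\to\eta$ from both sides gives $G=-D(p,\eta)/\eta$. □

**Theorem 11** *Let $H$ be a Euclidean space and let $F,S\subset H\times H$. The following are equivalent.*

*(a) There are a reflexive space $Y$, a linear map $A:H\to Y$ and a maximal monotone operator $M$ on $Y$ with $(A^TMA)_{fuz}=F$ and $(A^TMA)_{nat}=S$.*

*(b) $F$ and $S$ are closed and $F\subset S$.*

*When these hold, one can have $A^TMA\ne\emptyset$ in (a) if and only if $F$ and $S$ have a common centre. In all cases one can take $Ax=(x,0)$ and $Y=H\times\mathbb R^2$, or $Y=H\times\mathbb R$ if $F=S$.*

Proof. The conditions are necessary by (1), Lemma 2 and Proposition 5.

For sufficiency we use the free construction. If a common centre is given, we translate it to $0$ and use the centred construction instead. Choose countable dense subsets of $F$ and of $S$, and label their points $F$ and $S$ respectively. Let $(z_k)$ list each labelled point infinitely often.

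Take $m=2$. Choose the balls inductively so that $\sigma_k$ is on the diagonal when the label is $F$, and $B_k$ misses the diagonal when the label is $S$. If $F=S$, take $m=1$ and use only the label $F$.

Let $z=[p,q]$ be a labelled point. Along the indices at which it is listed,
$$\Phi(p,\sigma_k)=(1-1/k)(q,0)+\Phi_0(p)/k\to(q,0).$$
By Lemmas 7 and 2, $F\subset(A^TMA)_{fuz}$ and $S\subset(A^TMA)_{nat}$.

All the $z_k$ lie in $S$, and $z_k\in F$ whenever $B_k$ meets the diagonal. The reverse inclusions therefore follow from Lemmas 7 and 10(a), together with closedness and, in the centred case, Definition 4. Finally, Lemma 10(b) gives $A^TMA\neq\emptyset$ in the centred case. □

**Example.** The set $\{(0,0),(1,2),(2,1)\}\subset\mathbb R\times\mathbb R$ is not monotone, and the origin is a centre of it. It is thus both the natural and the fuzzy composition of a maximal monotone operator on $\mathbb R^2$ whose domain meets the range of $A$.

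**Theorem 12** *Let $H$ be a separable Hilbert space. Consider maximal monotone operators on reflexive spaces $Y$, composed with continuous linear maps $A:H\to Y$.*

*(a) The fuzzy compositions are exactly the closed subsets of $H\times H$. Those obtainable with $A^TMA\ne\emptyset$ are exactly the closed sets having a centre.*

*(b) The bounded natural compositions are exactly the bounded $\nu$-closed sets.*

*In both cases $Y=H\times\mathbb R$ suffices.*

Proof. The part of the preceding proof which concerns $F$, with $m=1$, does not use finite dimensionality. This gives (a).

In (b), necessity is Lemma 2. Let $F$ be bounded and $\nu$-closed, hence closed. Let $M=M_0$ be the free operator constructed for $F$ with $m=1$. Then $F\subset(A^TMA)_{nat}$, and the functions $f$ and $D$ are bounded.

Take nets for a point $z$ as in Definition 1, and write $(y_i,y_i^*)=(z_i';\eta_i,G_i)$ with $z_i'=[\tilde p_i,f_i]$. We have
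$$|\tilde p_i|^2-|f_i|^2-D_i=c(y_i,y_i^*)\to c(z).$$
So $(z_i')$ is eventually bounded. Since $z_i'-(x_i,A^Ty_i^*)\to0$ in norm, it follows that $z_i'\to z$ for $\nu$, and then that $D_i\to0$.

The formulas for $r$ and $f$ on $B_k$, with the boundedness of $(q_k)$, now give $\operatorname{dist}(z_i',F)\to0$. Bounded nets at vanishing distance have the same natural limits. Hence $z\in F$. □

## 5 Prescribed fuzzy sum and natural sum

We first pass from compositions to sums. Let $\dim H<\infty$, let $M$ be maximal monotone on $H\times E$, and let $N$ be the normal cone operator of $H\times\{0\}$. Then
$$(M+N)_{nat}=(A^TMA)_{nat}\times(\{0\}\times E),\qquad(M+N)_{fuz}\supset(A^TMA)_{fuz}\times(\{0\}\times E).\tag{4}$$

To see this, let $(u_n,u_n^*)=(z_n;\eta_n,G_n)\in M$ and $(v_n,v_n^*)\in N$. Suppose that $u_n$, $v_n$, $x_n$ have a common limit and that $u_n^*+v_n^*$ converges. Then $z_n$ converges, $\eta_n\to0$, and
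$$\langle u_n^*,u_n-x_n\rangle+\langle v_n^*,v_n-x_n\rangle=\langle u_n^*,u_n-v_n\rangle+o(1)=\langle\eta_n,G_n\rangle+o(1).$$
This gives the inclusion $\subset$. For the two inclusions $\supset$, let $x_n=v_n$ be the projection of $u_n$ onto $H\times\{0\}$, and take $v_n^*:=(0,G-G_n)$ with $G\in E$ arbitrary.

**Theorem 13** *Let $X$ be a Euclidean space and $S\subset X\times X$. The following are equivalent.*

*(a) $S$ is the natural sum of two maximal monotone operators on $X$.*

*(b) $S$ is the fuzzy sum of two maximal monotone operators on $X$.*

*(c) Either $S$ is maximal monotone, or $S$ is closed and there are a unit vector $d$ and $\beta\in\mathbb R$ such that $\langle d,x\rangle=\beta$ for all $(x,x^*)\in S$ and $S+(\{0\}\times\mathbb Rd)=S$.*

*When these hold, the two operators in (a) or (b) can be chosen with intersecting domains if and only if $S$ has a centre.*

Proof. Let $S$ be either sum of $M$ and $N$. The relative interiors of the two domains are convex and dense in the domains [12, Theorem 12.41]. If they meet, $M+N$ is maximal [12, Corollary 12.44], and $S=M+N$ by (1).

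Otherwise there are $d$ and $\beta$ with $\langle d,\cdot\rangle\le\beta$ on $\operatorname{dom}M$ and $\langle d,\cdot\rangle\ge\beta$ on $\operatorname{dom}N$. Let $(x,x^*)\in S$ be approached through $(u_n,u_n^*)\in M$ and $(v_n,v_n^*)\in N$. Then $\langle d,x\rangle=\beta$. For $\tau>0$ we have
$$(u_n,u_n^*+\tau d)\in M^{\varepsilon_n},\qquad\varepsilon_n:=\tau(\beta-\langle d,u_n\rangle)\to0 .$$
Lemma 3, applied to $M\times N$, gives $(x,x^*+\tau d)\in S$. Using $v_n^*-\tau d$ instead gives $(x,x^*-\tau d)\in S$. With Lemma 2 this proves (c). If the domains meet, Proposition 5 provides a centre.

Conversely, a maximal monotone $S$ is its own natural and fuzzy sum with the zero map. In the other case of (c), translate so that $\beta=0$ and write $X=H\times\mathbb R$ with $H=d^\perp$. Then $S=S_0\times(\{0\}\times\mathbb R)$ with $S_0$ closed, and a centre of $S$ projects to a centre of $S_0$. Apply Theorem 11 to the pair $(S_0,S_0)$, and then (4). □

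In infinite dimensions the extra variable $\eta$ can be stored in a boundary value. Nonlinear boundary conditions for skew operators are a known source of maximal monotone operators; see [14].

**Theorem 14** *Let $H$ be a separable infinite dimensional Hilbert space. There is a skew linear maximal monotone operator $N$ on $H$ such that every closed set $F\subset H\times H$ equals $(P+N)_{fuz}$ for some maximal monotone operator $P$ on $H$.*

Proof. Take $H=L^2(\mathbb R_+;\mathbb R^2)$ and $W:=H^1(\mathbb R_+;\mathbb R^2)$. For $u=(u^1,u^2)\in W$ put
$$Lu:=((u^2)',(u^1)'),\qquad\Gamma u:=(u^1(0),-u^2(0)).$$
If $\Gamma u=(\eta,G)$, then
$$\langle Lu,u\rangle=\eta G,\qquad\eta^2+G^2\le2\|u\|\|Lu\|.\tag{5}$$

Choose $p_k,q_k\in C_c^\infty((0,\infty);\mathbb R^2)$ such that the set of norm cluster points of $z_k=[p_k,q_k]$ is $F$. Put
$$\Lambda_k:=k(1+\|q_k\|+\|Lp_k\|+\|Lq_k\|).$$
Let $M=M_0$ be the free operator with $m=1$, with $B_k$ placed so far to the left that $8k^2\Lambda_k\eta\le1$ whenever $\log\eta\in B_k$. For such $\eta$ we have $D\ge1/(8k^2)$, hence $|G|\ge\Lambda_k$.

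Here $f$ depends only on $\eta$, so $\operatorname{dom}M=H\times(0,\infty)$. By Lemmas 7 and 10(a), $(A^TMA)_{fuz}\subset F$. Define
$$P:=\{(u,Lu+u^*):u\in W,\ ((u,u^*);\Gamma u)\in M\},\qquad N:=\{(v,-Lv):v\in W,\ v^1(0)=0\}.$$

*Maximality.* By (5), both $N$ and
$$\mathcal L:=\{((u,\eta),(Lu,-G)):u\in W,\ \Gamma u=(\eta,G)\}$$
are skew. In the variables $u^\pm:=u^1\pm u^2$, the operator $L$ acts as $\pm d/dt$. For $g\in L^2(\mathbb R_+)$, the equation $y-y'=g$ has a solution in $H^1$, and $y+y'=g$ has one for every initial value. Thus $I+N$ and $I+\mathcal L$ are onto, and $N$ and $\mathcal L$ are maximal.

By [11], $M+\mathcal L$ is maximal. Moreover $P^{-1}=A^T(M+\mathcal L)^{-1}A$. The last coordinate takes all real values on the range of $M+\mathcal L$. Indeed, for fixed $\eta$ the last component of $M(u,\eta)$ is bounded and continuous in $u$, while $u^2(0)$ is arbitrary.

Now $A^TBA$ is maximal monotone whenever $B$ is and $\operatorname{dom}B-\operatorname{ran}A$ is the whole space [3, Chapter 25]. Hence $P$ is maximal monotone.

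*The fuzzy sum is contained in $F$.* Let $z=(x,x^*)=[p,q]$ be approached through $(u_n,Lu_n+u_n^*)\in P$ and $(v_n,-Lv_n)\in N$. Put $w_n:=u_n-v_n$, $(\eta_n,G_n):=\Gamma u_n$ and $f_n:=f(\eta_n)$. Since $u_n^*=u_n-2f_n$,
$$w_n\to0,\qquad\|Lv_n\|\|w_n\|\to0,\qquad Lw_n=2(f_n-q)+o(1).\tag{6}$$
If $(f_n)$ is bounded, then $Lw_n\to0$ weakly, so $f_n\to q$ weakly.

We claim that $f_n\to q$ in norm along a subsequence. This is clear if $(f_n)$ stays in a compact set. Otherwise we may assume that $\log\eta_n\in B_{k(n)}$ with $k(n)\to\infty$. Writing $\Lambda:=\Lambda_{k(n)}$, we have $\Lambda^2\le2\|u_n\|\|Lu_n\|$ by (5), and $\|Lw_n\|=O(\Lambda)$ by (6). So $\|Lv_n\|\ge\Lambda$ for large $n$, and
$$|\langle Lw_n,f_n\rangle|=|\langle w_n,Lf_n\rangle|\le\Lambda\|w_n\|\to0 .$$
By (6), $\langle f_n-q+o(1),f_n\rangle\to0$. Hence $(f_n)$ is bounded, $f_n\to q$ weakly, and $\|f_n\|\to\|q\|$. The claim follows.

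Along this subsequence $Lw_n\to0$ and $(u_n,u_n^*)\to z$. As $\eta_n=w_n^1(0)$, relations (5) and (6) give $\eta_n\to0$ and
$$\eta_n^2G_n^2\le4\|Lw_n\|\,\|u_n\|\,\|w_n\|\,\|Lu_n\|\to0 .$$
Therefore $z\in(A^TMA)_{fuz}\subset F$.

*The fuzzy sum contains $F$.* Fix $k$ and put $\eta:=\exp\sigma_k$, so that $f=(1-1/k)q_k$. On the sphere $\|p-p_k\|=1/k$, the function $D(\cdot,\eta)$ has a constant value $D_k\le2/k^2$. Put $G:=-D_k/\eta$ and
$$\xi(t):=\exp\!\big(-k^2(\eta^2+G^2)t/2\big)\,(\eta,-G),\qquad w(t):=\exp\!\big(-2t/(k\eta)^2\big)\,(\eta,0).$$
Then
$$\|\xi\|=\|Lw\|=1/k,\qquad\|L\xi\|=k(\eta^2+G^2)/2,\qquad\|w\|=k\eta^2/2 .$$
Let $(u,u^*):=[p_k+\xi,f]$ and $v:=u-w$. We have $\Gamma u=(\eta,G)$, so $(u,Lu+u^*)\in P$ and $(v,-Lv)\in N$. The two dual components add up to $u^*+Lw$, and
$$\|Lu\|\|w\|\le\tfrac12k\Lambda_k\eta^2+\tfrac14k^2(\eta^4+D_k^2)\to0\qquad(k\to\infty).$$
Along a subsequence with $z_k\to z\in F$, this is a fuzzy approach to $z$, with $v$ as the point of $H$. □

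## 6 The semialgebraic case

**Theorem 15** *Let $H=\mathbb R^n$. Consider semialgebraic maximal monotone operators on Euclidean spaces $Y$, composed with linear maps $A:H\to Y$.*

*(a) The fuzzy composition is always monotone. In particular, so is the fuzzy sum of two semialgebraic maximal monotone operators.*

*(b) The natural compositions are exactly the closed semialgebraic subsets of $H\times H$, and $Y=\mathbb R^{3n+2}$ suffices.*

Proof. (a) For $z\in(A^TMA)_{fuz}$ and $\lambda>0$, put
$$\delta_z(\lambda):=\inf\big\{|(x,A^Ty^*)-z|^2+\lambda|y^*|^2+\lambda^{-1}|y-Ax|^2:\ x\in H,\ (y,y^*)\in M\big\}.$$
Given a fuzzy approach to $z$, indexed by $j$, set $\kappa_j:=1+|y_j^*|$ and $\lambda_j:=(\kappa_j|\eta_j|+1/j)/\kappa_j^2$. Then $\lambda_j\to0$ and $\delta_z(\lambda_j)\to0$. The function $\delta_z$ is semialgebraic, hence monotone near $0$. Thus $\delta_z(\lambda)\to0$ as $\lambda\to0$.

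For two points $z,z'$ we can therefore take almost minimizers with the same $\lambda$. With $\eta:=y-Ax$ and $\eta':=y'-Ax'$,
$$0\le\langle y^*-y'^*,y-y'\rangle=\langle A^Ty^*-A^Ty'^*,x-x'\rangle+\langle y^*-y'^*,\eta-\eta'\rangle .$$
The last term is $o(\lambda^{-1/2})\,o(\lambda^{1/2})$. In the limit, $c(z-z')\ge0$.

(b) The description in the proof of Lemma 2 and the Tarski–Seidenberg theorem show that the natural composition is closed and semialgebraic.

For the converse take $E:=\mathbb R\times\mathbb R\times H^2$ and
$$K:=\{\eta=(a,b,w):a>0,\ ab>|w|^2\},\qquad\gamma(\eta):=\frac{(b,a,-2w)}{2(ab-|w|^2)} .$$
Write $\eta=a(1,|\omega|^2+h^2,\omega)$ with $h>0$ and $\omega=(\omega_1,\omega_2)\in H^2$. These are the half-space coordinates of hyperbolic space. One computes
$$\langle\eta',\gamma(\eta)\rangle=\frac{a'}a\cdot\frac{|\omega-\omega'|^2+h^2+h'^2}{2h^2}.$$
So $\gamma$ has the properties required in section 3. For $G=-\rho^2\gamma(\eta)$ and $G'=-\rho'^2\gamma(\eta')$ with $\rho,\rho'\ge0$, the arithmetic-geometric mean inequality gives
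$$\langle\eta-\eta',G-G'\rangle\ge-(\rho-\rho')^2+\frac{\rho\rho'}{hh'}\big(|\omega-\omega'|^2+(h-h')^2\big).\tag{7}$$

The empty set is obtained with $f=0$ and $D=1$. If $S$ is nonempty, closed and semialgebraic, let $\Sigma:=\{(p,q):[p,q]\in S\}$ and
$$f(p,\eta):=\omega_2,\qquad D(p,\eta)=\rho^2:=\tfrac12|p-\omega_1|^2+\operatorname{dist}(\omega,\Sigma)^2+2h^2 .$$
Then $\rho\rho'\ge2hh'$. With $\Delta$ denoting increments, the triangle inequality gives
$$(\Delta\rho)^2\le|\Delta p|^2+|\Delta\omega_1|^2+|\Delta\omega|^2+2(\Delta h)^2 .$$
By (7), $\langle\Delta\eta,\Delta G\rangle\ge|\Delta\omega_2|^2-|\Delta p|^2$. So the semialgebraic set $M_0$ is monotone.

Let $M$ be a semialgebraic extension given by Lemma 6. Since $f$ and $D$ do not depend on $a$, the condition $\eta_n\to0$ in Lemma 7(a) is no restriction. The limits described there are exactly the points of $S$. □

By (4), the natural sum of two semialgebraic maximal monotone operators need not be monotone either. The operators just constructed have empty ordinary composition. The next proposition gives semialgebraic examples in which it is nonempty.

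## 7 Comparisons with other notions

The polar bound in (1) is attained for every prescribed monotone set.

**Proposition 16** *Let $H$ be Euclidean and let $T\subset H\times H$ be nonempty and monotone. There is a maximal monotone $M$ on some $H\times E$, semialgebraic if $T$ is, such that $T\subset A^TMA$ and $(A^TMA)_{nat}=T^0$.*

Proof. With $E=\mathbb R\times\mathbb R\times H^2$, consider the points $(z;0,0)$ for $z\in T$, together with the points
$$\big(z;\ t(1,|z|^2,z),\ -t^{-1}(|z|^2,1,-2z)\big)\qquad(z\in T^0,\ t>0).$$
All of them satisfy $\langle\eta,G\rangle=0$, so points of different families are monotonically related. For two points of the second family,
$$\langle\eta-\eta',G-G'\rangle=(t/t'+t'/t)|z-z'|^2\ge-c(z-z').$$
The whole set is therefore monotone. Let $M$ be a maximal monotone extension, chosen by means of [1] in the semialgebraic case. Letting $t\to0$ gives $T^0\subset(A^TMA)_{nat}$. The reverse inclusion follows from (1) and $T\subset A^TMA$. □

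Finally, [10, Definition 31] introduces $(A^TMA)_{ext}$, the intersection over $\varepsilon>0$ of the natural closures of the sets $A^TM^\varepsilon A$. It is stated in [10, Proposition 32] that this set contains the natural composition. In the argument given there, the index beyond which the enlargement inequality holds depends on the test point of $M$. This dependence cannot be removed.

**Corollary 17** *If $\dim X<\infty$, $Y$ is reflexive and $M$ is maximal monotone, then*
$$(A^TMA)_{ext}\subset(A^TMA)_{fuz}\subset(A^TMA)_{nat}.$$
*Both inclusions can be strict at once, with $X=\mathbb R$, $Y=\mathbb R^3$ and $A^TMA\ne\emptyset$.*

Proof. A point of $(A^TMA)_{ext}$ has a fuzzy approach with $y_n=Ax_n$ and $(y_n,y_n^*)\in M^{1/n}$. So Lemma 3 gives the first inclusion.

For strictness, apply the centred construction of Theorem 11 to $F=\{(0,0),(1,2)\}$ and $S=F\cup\{(2,1)\}$. By Lemma 10(b), $(A^TMA)_{ext}=\{(0,0)\}$. □
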